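# Converse Theorems for φ-Firmly Nonexpansive Mappings in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a reflexive, strictly convex, and smooth Banach space and let $\varphi$ be a gauge. We prove that $X$ is uniformly convex and has a uniformly Gâteaux differentiable norm if and only if every $\varphi$-firmly nonexpansive self-mapping of a closed convex set that has a fixed point is both relatively $\varphi$-nonexpansive and asymptotically regular. Relative $\varphi$-nonexpansiveness alone characterizes uniform Gâteaux differentiability. Among the spaces with such a norm, asymptotic regularity characterizes uniform convexity. We also show that $X$ is uniformly convex if and only if the $\varphi$-resolvents of every maximal monotone operator with a zero have property $(\mathcal A)$.

## 1. Introduction

Throughout, $X$ is a real Banach space which is reflexive, strictly convex, and smooth. Its dual is $X^*$, its unit sphere is $S_X$, and $\rightharpoonup$ means weak convergence. For $x\neq0$ we put $\hat x=x/\|x\|$ and write $j(x)$ for the unique norm one functional with $\langle x,j(x)\rangle=\|x\|$.

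Fix a *gauge* $\varphi$, that is, an increasing homeomorphism of $\mathbb R^+$, and let $\Phi(t)=\int_0^t\varphi(s)\,ds$. The *duality mapping* $J_\varphi x=\varphi(\|x\|)j(x)$, $J_\varphi0=0$, is a bijection from $X$ onto $X^*$. The associated *Bregman distance* is
$$D_\varphi(x,y)=\Phi(\|x\|)-\Phi(\|y\|)-\langle x-y,J_\varphi y\rangle. \tag{1}$$

Let $C\subset X$ be nonempty, closed, and convex. A mapping $T:C\to C$ is *$\varphi$-firmly nonexpansive* if
$$\langle Tx-Ty,J_\varphi Tx-J_\varphi Ty\rangle\le\langle Tx-Ty,J_\varphi x-J_\varphi y\rangle,\qquad x,y\in C. \tag{2}$$
The basic examples are the *$\varphi$-resolvents* $R_t^{\varphi,A}=(J_\varphi+tA)^{-1}J_\varphi$ of monotone operators $A$. Their iterates form the proximal point algorithm. For a continuous convex function $f\ge0$, the resolvent $R_1^{\varphi,\partial f}$ is the *$(\varphi,f)$-generalized projection* $\Pi_X^{\varphi,f}$, which sends $x$ to the minimizer of $D_\varphi(\cdot,x)+f$. See Bauschke, Borwein, and Combettes [2], Kohsaka and Takahashi [3], and Kuo and Sahu [1].

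Convergence proofs for such mappings rely on three properties. Write $F(T)$ for the fixed point set of $T$.

- A point $z$ is an *asymptotic fixed point* of $T$ if $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$ for some sequence $\{x_n\}$ in $C$ (Reich [4]). These points form the set $\widehat F(T)$. We call $T$ *relatively $\varphi$-nonexpansive* if $\widehat F(T)=F(T)\ne\emptyset$ and $D_\varphi(p,Tx)\le D_\varphi(p,x)$ for all $p$ in $F(T)$ and $x$ in $C$.
- A family $\{T_t:t>0\}$ has *property $(\mathcal A)$* [1] if every bounded net $\{x_s\}_{s>0}$ in $C$ with $x_s-T_sx_s\to0$ as $s\to\infty$ also satisfies $x_s-T_tx_s\to0$ for each $t>0$.
- $T$ is *asymptotically regular* if $T^{n+1}x-T^nx\to0$ for every $x$ in $C$.

Kohsaka and Takahashi [3] proved that $\widehat F(T)=F(T)$ when $\varphi(t)=t$ and the norm is uniformly Gâteaux differentiable. Kuo and Sahu [1] extended this to all gauges. They verified property $(\mathcal A)$ for resolvents in Hilbert spaces and stated their main convergence theorems in uniformly convex spaces with a uniformly Gâteaux differentiable norm. Further sufficient conditions for regular behavior of resolvents appear in [5–7] and in the recent survey of Kostecki [8].

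We ask whether these hypotheses on the space are forced by the properties they are used to prove. To our knowledge this has not been considered. The answer is not dictated by the metric theory: a mapping which is firmly nonexpansive in the sense of Bruck and has a fixed point is asymptotically regular in *every* Banach space (Reich and Shafrir [9]).

Section 2 collects known facts. In Section 3, we show that the identity $\widehat F(T)=F(T)$ characterizes uniform Gâteaux differentiability. In Section 4, we show that property $(\mathcal A)$ of resolvents characterizes uniform convexity. Section 5 contains the main construction. If the norm is uniformly Gâteaux differentiable but not uniformly convex, we produce a maximal monotone operator with a zero and a proximal point sequence with constant step size whose consecutive differences do not tend to zero. Together these results characterize the class of spaces used in [1] (Theorem 11).

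The idea of letting an orbit turn ever more slowly through infinitely many directions comes from the Hilbert space examples of Genel and Lindenstrauss [10], Güler [11], and Hundal [12]. Here the orbit must also hit, almost exactly, a sequence of nearly flat parts of a sphere about which nothing else is known.

## 2. Preliminaries

Multiplying $\varphi$ by a positive constant does not affect (2) and only rescales $A$ and $f$. We therefore assume $\varphi(1)=1$, and we put $\psi=\varphi^{-1}$. The following facts are classical.

**Proposition 1.**

(i) *(See [13, Section II.6], [14].) The norm of $X$ is uniformly Gâteaux differentiable if and only if $j$ is uniformly norm-to-weak\* continuous on $S_X$. In that case $\xi_k-\xi_k'\rightharpoonup0$ in $X^*$ whenever $\|\xi_k\|\to t$, $\|\xi'_k\|\to t$, and $\|\xi_k+\xi'_k\|\to2t$.*

(ii) *(See [14].) If $X$ is not uniformly convex, there are $a_k,b_k$ in $S_X$ with $\inf_k\|a_k-b_k\|>0$ and $\|j(a_k)-j(b_k)\|\to0$.*

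(iii) *(See [1, Proposition 10].) If $X$ is uniformly convex, $\{y_k\}$ is bounded, and $D_\varphi(x_k,y_k)\to0$, then $x_k-y_k\to0$.*

(iv) *(Bishop–Phelps–Bollobás [15].) Let $Y$ be a closed subspace of $X$. If $y_k\in S_Y$ and $\omega_k\in Y^*$ satisfy $\|\omega_k\|\to1$ and $\langle y_k,\omega_k\rangle\to1$, there are $y_k'$ in $S_Y$ with $\|y_k'-y_k\|\to0$ and $\|j(y_k')|_Y-\omega_k\|\to0$.*

By Zorn's lemma and [1, Lemma 7 and Proposition 24], resolvents can be prescribed on monotone data.

**Lemma 2.** *Every monotone set $G\subset X\times X^*$ lies in the graph of a maximal monotone operator $A$. For $t>0$, the resolvent $R_t^{\varphi,A}:X\to X$ is $\varphi$-firmly nonexpansive with fixed point set $A^{-1}0$, and $R_t^{\varphi,A}x=y$ whenever $(y,(J_\varphi x-J_\varphi y)/t)\in G$.*

**Lemma 3.** *Let $T:C\to C$ be $\varphi$-firmly nonexpansive and let $p\in F(T)$. Then*
$$D_\varphi(p,Tx)+D_\varphi(Tx,x)\le D_\varphi(p,x),\qquad x\in C, \tag{3}$$
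*and the sublevel sets of $D_\varphi(p,\cdot)$ are bounded.*

*Proof.* Inequality (3) is [1, Proposition 20]. Convexity gives $\Phi(\|p\|+1)\ge\Phi(\|y\|)+(\|p\|+1-\|y\|)\varphi(\|y\|)$. Hence $D_\varphi(p,y)\ge\varphi(\|y\|)-\Phi(\|p\|+1)$. ∎

We shall also use the elementary inequality
$$\langle x-y,\alpha j(x)-\beta j(y)\rangle\ge(\|x\|-\|y\|)(\alpha-\beta),\qquad x,y\neq0,\quad\alpha,\beta\ge0. \tag{4}$$

## 3. Asymptotic Fixed Points

**Theorem 4.** *Let $X$ be reflexive, strictly convex, and smooth. The following are equivalent:*

(a) *the norm of $X$ is uniformly Gâteaux differentiable;*

(b) *$\widehat F(T)=F(T)$ for every $\varphi$-firmly nonexpansive self-mapping $T$ of a nonempty closed convex subset of $X$;*

(c) *$\widehat F(\Pi_X^{\varphi,f})=F(\Pi_X^{\varphi,f})$ for every convex Lipschitz function $f:X\to\mathbb R^+$ which vanishes somewhere.*

*Proof.* The implication (a) ⇒ (b) is [1, Proposition 21], and (b) ⇒ (c) is clear.

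Suppose that (a) fails. By Proposition 1(i) and reflexivity, there are $a_k,b_k$ in $S_X$ such that
$$a_k-b_k\to0,\quad b_k\rightharpoonup z,\quad j(a_k)\rightharpoonup\alpha,\quad j(b_k)\rightharpoonup\beta,\quad\sigma:=\alpha-\beta\ne0.$$
Interchanging the two sequences if necessary, assume $\langle z,\sigma\rangle\le0$. If $\langle z,\alpha\rangle=1$, then also $\langle z,\beta\rangle=1$, and smoothness gives $\alpha=\beta=j(z)$. Hence $c:=(1-\langle z,\alpha\rangle)/3>0$.

Put $\sigma_k=j(a_k)-j(b_k)$ and
$$\epsilon_k=|\langle b_k,\sigma_k\rangle|+|\langle z,\sigma_k-\sigma\rangle|+|\langle b_k-z,\sigma\rangle|,\qquad\tau_k=\sqrt{\epsilon_k}+1/k.$$
Then $\tau_k\to0$ and $\epsilon_k/\tau_k\to0$. Define
$$x_k=\psi(1+\tau_k)a_k,\qquad w_k=J_\varphi x_k-J_\varphi b_k=\sigma_k+\tau_kj(a_k),$$
and consider the affine functions $\ell_k(y)=c\tau_k+\langle y-b_k,w_k\rangle$. We have $\ell_k(y)\to\langle y,\sigma\rangle$ for each $y$, and $\langle z-b_k,j(a_k)\rangle\to-3c$. Thus, for every sufficiently large $k$,
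$$\begin{aligned}\lim_{m\to\infty}[\ell_k(b_m)-\ell_m(b_m)]&=\ell_k(z)\le c\tau_k+\epsilon_k-2c\tau_k<0,\\ \lim_{m\to\infty}[\ell_m(b_k)-\ell_k(b_k)]&=\langle b_k,\sigma\rangle-c\tau_k\le\epsilon_k-c\tau_k<0.\end{aligned} \tag{5}$$
Choosing a subsequence inductively, we may assume that $\ell_m(b_k)\le\ell_k(b_k)$ for all $k$ and $m$.

Pick $z_0$ with $\langle z_0-z,\sigma\rangle<-1$. After discarding finitely many terms, $\ell_k(z_0)\le\langle z,\sigma\rangle-1$ for all $k$. The function
$$f(y)=\max\Big\{0,\ \sup_k\ell_k(y)+1-\langle z,\sigma\rangle\Big\} \tag{6}$$
is convex and Lipschitz, with $f(z_0)=0$ and $f(z)\ge1$. Moreover $f(b_k)=\ell_k(b_k)+1-\langle z,\sigma\rangle$, so $w_k\in\partial f(b_k)$. This means that $\Pi_X^{\varphi,f}x_k=b_k$.

Since $x_k\rightharpoonup z$ and $x_k-b_k\to0$, the point $z$ is an asymptotic fixed point. It is not a fixed point, because it does not minimize $f$. So (c) fails. ∎

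**Example 5.** Let $X_0$ be $\ell^2$ with the equivalent norm
$$\|x\|=\|x\|_2+\Big(\sum_{k\ge1}k^{-2}x_k^2\Big)^{1/2}.$$
This norm is $C^\infty$ away from the origin. It is uniformly convex: if $\|x^n\|=\|y^n\|=1$ and $\|x^n+y^n\|\to2$, then $\|x^n\|_2+\|y^n\|_2-\|x^n+y^n\|_2\to0$, which forces $x^n-y^n\to0$. It is not uniformly Gâteaux differentiable, since the unit vector basis satisfies
$$\|e_k+te_1\|+\|e_k-te_1\|-2\|e_k\|\ge2|t|-2/k,\qquad k\ge2.$$
Hence, for every gauge, some $(\varphi,f)$-generalized projection on $X_0$ has a fixed point and is not relatively $\varphi$-nonexpansive.

## 4. φ-Resolvent Operators and Property $(\mathcal A)$

The implication (a) ⇒ (b) below extends [1, Example 27] beyond Hilbert spaces, for operators with a zero, by a standard argument (compare [6]). The main point is the converse.

**Theorem 6.** *Let $X$ be reflexive, strictly convex, and smooth. The following are equivalent:*

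(a) *$X$ is uniformly convex;*

(b) *$\{R_t^{\varphi,A}:t>0\}$ has property $(\mathcal A)$ on $C$ whenever $C$ is closed and convex, $A$ is monotone, $A^{-1}0\ne\emptyset$, and $\mathcal D(A)\subset C\subset\bigcap_{t>0}J_\varphi^{-1}\mathcal R(J_\varphi+tA)$;*

(c) *$\{R_t^{\varphi,A}:t>0\}$ has property $(\mathcal A)$ on $X$ whenever $A$ is maximal monotone and $0\in A0$.*

*Proof.* (a) ⇒ (b). Fix $t>0$. Let $\{x_s\}$ be bounded, put $y_s=R_s^{\varphi,A}x_s$ and $z_s=R_t^{\varphi,A}x_s$, and assume $x_s-y_s\to0$. Both new nets are bounded by Lemma 3. Monotonicity of $A$ gives
$$\langle z_s-y_s,J_\varphi z_s-J_\varphi x_s\rangle\le\frac ts\langle z_s-y_s,J_\varphi y_s-J_\varphi x_s\rangle\longrightarrow0.$$
Therefore $0\le D_\varphi(z_s,x_s)\le\langle z_s-x_s,J_\varphi z_s-J_\varphi x_s\rangle\to0$, and Proposition 1(iii) yields $x_s-z_s\to0$.

(b) ⇒ (c) is clear.

(c) ⇒ (a). Suppose that $X$ is not uniformly convex. For $k\ge3$, put $\epsilon_k=1/k!$ and
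$$r_{2k}=\psi(1+2\epsilon_k),\quad r_{2k+1}=\psi(1+\epsilon_k),\quad\kappa_{2k}=\epsilon_k,\quad\kappa_{2k+1}=2\epsilon_k/k.$$
The sequences $\{r_n\}_{n\ge6}$ and $\{\kappa_n\}_{n\ge6}$ are strictly decreasing. With $a_k,b_k$ as in Proposition 1(ii), define
$$x_k=\psi(1+3\epsilon_k)a_k,\qquad y_{2k}=r_{2k}b_k,\qquad y_{2k+1}=r_{2k+1}a_k,$$
$$w_{2k}=J_\varphi x_k-J_\varphi y_{2k},\qquad w_{2k+1}=(J_\varphi x_k-J_\varphi y_{2k+1})/k.$$
Then $w_n=\kappa_nj(y_n)+u_n$, where $u_{2k+1}=0$ and $u_{2k}=(1+3\epsilon_k)(j(a_k)-j(b_k))$.

Replacing $\{(a_k,b_k)\}$ by a subsequence, we arrange that
$$\|u_n\|\le\kappa_n,\qquad4r_6\|u_n\|\le\min_{6\le i\le n}(r_i-r_{i+1})(\kappa_i-\kappa_{i+1}).$$
Then $\langle y_n,w_n\rangle\ge0$, and (4) gives, for $m>n$,
$$\langle y_n-y_m,w_n-w_m\rangle\ge(r_n-r_{n+1})(\kappa_n-\kappa_{n+1})-2r_6(\|u_n\|+\|u_m\|)\ge0.$$

By Lemma 2, there is a maximal monotone $A$ with $0\in A0$, $R_k^{\varphi,A}x_k=y_{2k+1}$, and $R_1^{\varphi,A}x_k=y_{2k}$. Now $x_k-y_{2k+1}\to0$, whereas $\liminf\|x_k-y_{2k}\|>0$. Setting $x_s=0$ for all other $s>0$, we see that (c) fails. ∎

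## 5. Asymptotic Regularity

Asymptotic regularity is harder to refute, since all the bad steps must lie on a single orbit. We first give a criterion for a sequence to be an orbit.

Put
$$\rho_n=1+2^{-n},\qquad r=\psi(1/2),\qquad M=\psi(4),$$
$$\delta_n=2^{-n-3}\min_{0\le t\le4}\big[\psi(t+2^{-n-3})-\psi(t)\big].$$
The numbers $\delta_n$ are positive and decreasing. With a sequence $\{\xi_n\}_{n\ge0}$ in $X^*$ satisfying $1/2\le\|\xi_n\|\le2$, we associate
$$x_n=J_\varphi^{-1}(\rho_n\xi_n),\qquad u_n=\rho_{n-1}(\xi_{n-1}-\xi_n). \tag{7}$$
Thus $r\le\|x_n\|\le M$.

We split the positive integers into finite intervals, called *blocks*. For a block $\{k+1,\dots,l\}$, consider the following conditions on each of its members $n$.

- (B1) $\|u_n\|\le\delta_k/(4M)$.
- (B2) $\langle\hat x_n,u_n\rangle\ge-2^{-n-3}$.
- (B3) $\langle x_n-x_m,u_n-u_m\rangle\ge0$ for every $m$ in the same block.
- (B4) $\langle x_n-x_m,u_n\rangle\ge-\delta_n/2$ for every $m>l$.

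**Lemma 7.** *If (B2) always holds, then $\{\|x_n\|\}$ is decreasing. If (B1)–(B4) always hold, there is a maximal monotone operator $A$ with $0\in A0$ and $x_n=R_1^{\varphi,A}x_{n-1}$ for all $n\ge1$.*

*Proof.* Put $\kappa_n=2^{-n}\|\xi_n\|$. Evaluating $\xi_n=\xi_{n-1}-u_n/\rho_{n-1}$ at $\hat x_n$ and using (B2), we obtain $\|\xi_n\|\le\|\xi_{n-1}\|+2^{-n-3}$. It follows that
$$\rho_{n-1}\|\xi_{n-1}\|-\rho_n\|\xi_n\|\ge2^{-n-2},\qquad\kappa_{n-1}-\kappa_n\ge2^{-n-2}.$$
This proves the first assertion. It also shows that
$$(\|x_n\|-\|x_m\|)(\kappa_n-\kappa_m)\ge\delta_n,\qquad m>n. \tag{8}$$

Let $w_n=J_\varphi x_{n-1}-J_\varphi x_n=\kappa_nj(x_n)+u_n$. By (B2), $\langle x_n,w_n\rangle\ge0$. For $m>n$ we have
$$\langle x_n-x_m,u_n-u_m\rangle\ge-\delta_n.$$
Within a block this follows from (B3). Otherwise it follows from (B4) for $n$ and (B1) for $m$. By (4) and (8), the pairs $(x_n,w_n)$ together with $(0,0)$ form a monotone set. Apply Lemma 2. ∎

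The next lemma is the only place where the construction uses uniform Gâteaux differentiability.

**Lemma 8.** *Assume that the norm is uniformly Gâteaux differentiable. Let $E\subset X^*$ be a finite-dimensional subspace and let $\epsilon>0$. There is $\theta>0$ with the following property. If $\xi=tj(x)$ and $\xi'=t'j(x')$ with $x,x'\in S_X$ and $t,t'\in[1/2,2]$, and if some $e$ in $E$ satisfies*
$$\|\xi-\xi'-e\|\le\theta,\qquad\langle x,e\rangle\le0\le\langle x',e\rangle,$$
*then $\|\xi-\xi'\|\le\epsilon$.*

*Proof.* The hypotheses give $\langle x,\xi'\rangle\ge t-\theta$ and $\langle x',\xi\rangle\ge t'-\theta$. Hence $|t-t'|\le\theta$ and $\|\xi+\xi'\|\ge2t-\theta$.

Suppose there were counterexamples with $\theta_k\to0$. Passing to a subsequence, Proposition 1(i) gives $\xi_k-\xi_k'\rightharpoonup0$, and so $e_k\rightharpoonup0$. Since $E$ is finite-dimensional, $e_k\to0$. Thus $\xi_k-\xi'_k\to0$, a contradiction. ∎

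Let $Y$ be a closed subspace of finite codimension. Write $\|\omega\|_Y$ for the norm of the restriction of $\omega\in X^*$ to $Y$. If $\|\omega\|_Y>0$, this restriction attains its norm at a unique $y$ in $S_Y$. Its unique norm-preserving extension is
$$L_Y\omega:=\|\omega\|_Y\,j(y).$$
In particular, $J_\varphi^{-1}(tL_Y\omega)\in Y$ for $t>0$.

When the norm is uniformly Gâteaux differentiable, Lemma 8 with $E=Y^\perp$ shows that $L_Y$ is uniformly continuous on $\{\omega:1/2\le\|\omega\|_Y\le2\}$, from the seminorm $\|\cdot\|_Y$ to the norm of $X^*$. In that case we have two ways of continuing a sequence that ends with $\xi_k=L_Y\omega^0$.

*Segments.* Suppose that $\|\omega^0-\omega^1\|_Y\le3$ and that $1/2\le\|\cdot\|_Y\le2$ on $[\omega^0,\omega^1]$. The *segment in $Y$ from $\omega^0$ to $\omega^1$ of length $N$* is the block
$$\xi_n=L_Y\big((1-\tau_n)\omega^0+\tau_n\omega^1\big),\qquad k<n\le k+N.$$
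Here $\tau_k=0$, $\tau_{k+N}=1$, and $\rho_{n-1}(\tau_n-\tau_{n-1})$ is a constant $\mu\in(0,2/N]$. Then
$$x_n\in Y,\qquad u_n=\mu(\omega^0-\omega^1)\ \text{ on }Y, \tag{9}$$
so (B3) holds. Condition (B1) holds once $N$ exceeds a number depending only on $Y$ and an upper bound for $k$. By (4) applied to the unit vectors $\hat x_n$, the quantity $\langle\hat x_n,\omega^0-\omega^1\rangle$ is nonincreasing in $n$.

*Jumps.* Let $a,b\in S_Y$ and $\lambda\in[1/2,2]$. The *jump through $\lambda j(a)$ and $\lambda j(b)$* consists of the three one-element blocks
$$\xi_{k+1}=\lambda j(a),\qquad\xi_{k+2}=\lambda j(b),\qquad\xi_{k+3}=\xi_k.$$
A block $\{n\}$ satisfies (B1)–(B4) if $\|u_n\|\le\min\{\delta_n/(4M),2^{-n-3}\}$. So a jump satisfies (B1)–(B4) once $\|\lambda j(a)-\omega^0\|_Y$ and $\|\lambda j(b)-\omega^0\|_Y$ are below a positive number depending only on $Y$ and an upper bound for $k$. Moreover,
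$$\|x_{k+1}-x_{k+2}\|\ge r\|a-b\|/2. \tag{10}$$

**Lemma 9.** *If $X$ is not uniformly convex, there are $\epsilon>0$, $\zeta\in X^*$ with $\|\zeta\|\le1$, and a finite set $Z_0\subset X$ with the following property. For every closed subspace $Y\supset Z_0$ of finite codimension, every finite set $Z\subset X$, and every $\theta>0$, there exist $\eta\in X^*$ and $a,b\in S_Y$ such that*
$$\|\eta\|\le3,\qquad\eta=0\text{ on }Z_0\cup Z,\qquad\|a-b\|\ge\epsilon,$$
$$\|j(a)-\zeta-\eta\|_Y\le\theta,\qquad\|j(b)-\zeta-\eta\|_Y\le\theta.$$
*If $\|\zeta\|<1$, one can also require $\|\zeta+\eta\|_Y=1$.*

*Proof.* Take $a_k,b_k$ from Proposition 1(ii), with $\|a_k-b_k\|\ge2\epsilon$. We may assume that $a_k\rightharpoonup a_\infty$, $b_k\rightharpoonup b_\infty$, and $j(a_k)\rightharpoonup\zeta$. Let $Z_0=\{a_\infty,b_\infty\}$.

The functionals $j(a_k)-\zeta$ tend to zero in norm on the span of $Z_0\cup Z$. By the Hahn–Banach theorem, there are $\eta_k$ vanishing on this span with $\|\zeta+\eta_k-j(a_k)\|\to0$. In particular $\limsup\|\eta_k\|\le2$.

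Since $X/Y$ is finite-dimensional and $Z_0\subset Y$, there are $a_k',b_k'$ in $S_Y$ with $a_k'-a_k\to0$ and $b_k'-b_k\to0$. Consequently $\langle a_k',\zeta+\eta_k\rangle$, $\langle b_k',\zeta+\eta_k\rangle$, and $\|\zeta+\eta_k\|_Y$ all tend to $1$.

If $\|\zeta\|<1$, convexity of $t\mapsto\|\zeta+t\eta_k\|_Y$ provides $t_k\to1$ with $\|\zeta+t_k\eta_k\|_Y=1$, and we replace $\eta_k$ by $t_k\eta_k$. In either case, apply Proposition 1(iv) to $\{a_k'\}$ and $\{b_k'\}$ and take $k$ large. ∎

**Theorem 10.** *Let $X$ be a reflexive and strictly convex Banach space with a uniformly Gâteaux differentiable norm. The following are equivalent:*

(a) *$X$ is uniformly convex;*

(b) *every $\varphi$-firmly nonexpansive self-mapping of a closed convex subset of $X$ that has a fixed point is asymptotically regular;*

(c) *$R_1^{\varphi,A}$ is asymptotically regular for every maximal monotone $A$ with $0\in A0$.*

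*Proof.* The implication (a) ⇒ (b) is well known. By Lemma 3, each orbit is bounded and $\sum_nD_\varphi(T^{n+1}x,T^nx)<\infty$, so Proposition 1(iii) applies. The implication (b) ⇒ (c) is clear.

Suppose that $X$ is not uniformly convex, and take $\epsilon,\zeta,Z_0$ from Lemma 9. We construct $\{\xi_n\}$ in infinitely many rounds so that (B1)–(B4) hold and each round contains a jump with $\|a-b\|\ge\epsilon$. By Lemma 7 and (10), this refutes (c).

In each round, the lengths of all blocks are bounded *before* Lemma 9 is used to select the nearly flat part of the sphere. This is what allows the jump to satisfy (B1)–(B4).

**Case 1: $\|\zeta\|=1$.**

Write $\zeta=j(z)$ with $z\in S_X$. A round starts at an index $n_0$ with $\xi_{n_0}=\zeta$ and with a closed subspace $Y\supset Z_0\cup\{z\}$ of finite codimension. All later points will lie in $Y$. Initially $n_0=0$ and $Y=X$.

For a small $\theta\in(0,1)$, apply Lemma 9 to $Y$, $Z=\{z\}$, and $\theta^2$. Put $\omega=\zeta+(1-\theta)\eta$. The round consists of:

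1. a segment in $Y$ from $\zeta$ to $\omega$, of length $N$;
2. the jump through $j(a)$ and $j(b)$;
3. a segment in $Y$ from $\omega$ to $\zeta$, of length $N'$.

The next round uses the subspace $Y\cap\ker\eta$.

For $0\le\tau\le1$, evaluation at $z$ and convexity give $1\le\|\zeta+\tau\eta\|_Y\le1+\theta^2$. If $y\in S_Y$ norms $\zeta+\tau\eta$ on $Y$, it follows that $0\le(1-\tau)\langle y,\eta\rangle\le\theta^2$. Thus on both segments
$$0\le\langle\hat x_n,\eta\rangle\le\theta. \tag{11}$$
Also $\langle a,\eta\rangle\ge-\theta^2$ and $\langle b,\eta\rangle\ge-\theta^2$.

Choose $N$ and then $N'$, independently of $\theta$ and $\eta$, so that both segments satisfy (B1).

On the second segment, $u_n$ agrees on $Y$ with a positive multiple of $\eta$, and all later points lie in $\ker\eta$. So (11) gives (B2) and (B4).

On the first segment, (9) and (11) give
$$\langle\hat x_n,u_n\rangle\ge-2\theta,\qquad\langle x_n-x_m,u_n\rangle\ge-4M\theta\quad(m>n).$$
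Finally, $j(a)$ and $j(b)$ are within $4\theta$ of $\omega$ in $\|\cdot\|_Y$. Since $N$ is already fixed, a sufficiently small $\theta$ ensures (B2) and (B4) on the first segment, and (B1)–(B4) on the jump.

**Case 2: $c:=1-\|\zeta\|>0$.**

The $i$th round, $i\ge1$, starts from data $(n_0,Y,\eta,\lambda)$. Here $Y\supset Z_0$ is closed and of finite codimension, $\eta$ vanishes on $Z_0$, and
$$\|\eta\|\le3,\quad\|\zeta+\eta\|_Y=1,\quad\tfrac34\le\lambda\le1,\quad\xi_{n_0}=\lambda L_Y(\zeta+\eta). \tag{12}$$
Initially $n_0=0$, $Y=X$, $\lambda=1$, and $\eta$ is given by Lemma 9. Put
$$Y'=Y\cap\ker\eta,\qquad K=\{y\in Y:\langle y,\eta\rangle\ge0\}.$$

Let $\gamma=2^{-i-3}$. Choose $0<\beta\le\min\{\gamma,c/2\}$ such that
$$\psi((1-\gamma)t)\le\frac{1-\beta}{1+\beta}\,\psi(t),\qquad\tfrac12\le t\le4. \tag{13}$$
Set $\lambda'=\lambda(1-\beta)(1-\gamma)$. Since $\sum_{i\ge1}2\cdot2^{-i-3}=1/4$, the successive values of $\lambda$ stay in $[3/4,1]$.

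Next choose $v>0$ so small that
$$72Mv\le c\beta^2 \tag{14}$$
and that $18Mv$ can serve as $\theta$ in Lemma 8 for $E=(Y')^\perp$ and accuracy $\delta_{n_0}/(8M)$.

We shall later specify a number $\theta\in(0,c/2]$. Let $\eta',a,b$ be given by Lemma 9 for $Y'$, $Z=\{x_{n_0}\}$, and $\theta$. Put $\omega=\zeta+\eta'$, so that $\|\omega\|_{Y'}=1$. The convex function $g(\tau)=\|\zeta+\tau\eta'\|_{Y'}$ satisfies $g(0)\le1-c$ and $g(1)=1$. Hence
$$g(\tau)>1\quad(\tau>1),\qquad g(1-h)\le1-ch\quad(0\le h\le1). \tag{15}$$

*Step 1. A block rotating $\eta$ into $\eta'$.*

Write $p(y)=\langle y,\eta\rangle$ and $q(y)=\langle y,\eta'\rangle$, and define
$$Sy=q(y)\eta-p(y)\eta'.$$
Then $\langle y,Sy\rangle=0$ and $\|S\|\le18$. By (12) and the choice of $\eta'$, we have $p(\hat x_{n_0})\ge c$ and $q(x_{n_0})=0$.

Given $x_{n-1}\in K\setminus\{0\}$, let $x_n\in K$ solve
$$\Big\langle y-x_n,\ \frac{\rho_{n-1}}{\rho_n}J_\varphi x_n+vSx_n-J_\varphi x_{n-1}\Big\rangle\ge0,\qquad y\in K.$$
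A solution exists by the Hartman–Stampacchia theorem [16], because the operator is monotone, demicontinuous, and coercive. Taking $y=x_{n-1}$ shows that $x_n\ne0$.

With $\xi_n=J_\varphi x_n/\rho_n$, the inequality says that
$$u_n=vSx_n+e_n,\qquad e_n\le0\text{ on }K,\qquad\langle x_n,e_n\rangle=0. \tag{16}$$
Thus $e_n$ vanishes on $Y'$, and it vanishes on all of $Y$ if $p(x_n)>0$. We stop at the first index $n_1$ with $p(x_{n_1})=0$; Step 2 shows that it exists. Conditions (B2) and (B3) follow at once from (16).

Since $\langle x_n,u_n\rangle=0$, we have $\|\xi_n\|\le\|\xi_{n-1}\|$. Put $P_n=(p(\hat x_n),q(\hat x_n))\in\mathbb R^2$. By (16),
$$0\le\|\xi_{n-1}\|-\|\xi_n\|\le\langle\hat x_{n-1},\xi_{n-1}-\xi_n\rangle\le\frac{v\|x_n\|}{\rho_{n-1}}\det(P_{n-1},P_n). \tag{17}$$
So these determinants are nonnegative.

The point $P_{n_0}$ lies on the positive first axis, and $P_n$ lies in the open right half-plane for $n<n_1$. Hence the points $P_n$ turn counterclockwise and stay in $[0,3]^2$. The triangles with vertices $0,P_{n-1},P_n$ have disjoint interiors, so the determinants sum to at most $18$. From (17) and (14) we obtain
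$$\tfrac12\le\lambda-c/4\le\lambda-18Mv\le\|\xi_n\|\le\lambda. \tag{18}$$
Now (16), Lemma 8 with $e=e_n/\rho_{n-1}$, and the choice of $v$ give (B1).

*Step 2. The length of the rotation is bounded independently of $\eta'$.*

For $n_0\le n<n_1$, equation (16) gives $\xi_n=\lambda\zeta+s_n\eta+t_n\eta'$ on $Y$, where $s_{n_0}=\lambda$, $t_{n_0}=0$, and
$$s_n=s_{n-1}-\frac{vq(x_n)}{\rho_{n-1}},\qquad t_n=t_{n-1}+\frac{vp(x_n)}{\rho_{n-1}}.$$
In particular $s_n\le1$ and $t_n\ge0$. Restricting to $Y'$ gives $\lambda g(t_n/\lambda)\le\|\xi_n\|\le\lambda$, so $t_n\le\lambda$ by (15). Evaluating at $\hat x_{n_0}$ gives $|s_n|\le2/c$. Evaluating at $\hat x_n$ and using (18) gives
$$p(\hat x_n)+q(\hat x_n)\ge\|\xi_n\|-\lambda\|\zeta\|\ge\lambda c-c/4\ge c/2.$$
Thus $t_n-s_n$ stays in $[-1,1+2/c]$ and increases by at least $vrc/4$ at each step. Consequently
$$n_1-n_0\le N_1:=\big\lceil1+16/(vrc^2)\big\rceil. \tag{19}$$

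Since $x_{n_1}\in Y'$, we have $\xi_{n_1}=\lambda L_{Y'}(\omega-h\eta')$ with $h=1-t_{n_1-1}/\lambda\in[0,1]$. By (15) and (18), $\lambda ch\le18Mv$. Hence (14) gives
$$\|h\eta'\|\le3h\le\beta^2. \tag{20}$$

*Step 3. Correction, descent, and jump.*

We complete the round with:

1. a segment in $Y'$ from $\lambda(\omega-h\eta')$ to $\lambda(1-\beta)\omega$, of length $N_2$, ending at an index $n_2$;
2. a segment in $Y'$ from $\lambda(1-\beta)\omega$ to $\lambda'\omega$, of length $N_3$, ending at an index $n_3$;
3. the jump through $\lambda'j(a)$ and $\lambda'j(b)$.

By (20), all the norms involved lie in $[1/2,2]$. Using (19), choose $N_2$ and then $N_3$ so that both segments satisfy (B1). Then choose $\theta$ so that the jump satisfies (B1)–(B4). These choices depend only on $Y'$, $c$, and $n_0+N_1$, and not on $\eta'$. The next round starts from $(n_3+3,Y',\eta',\lambda')$, which satisfies (12).

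On the first segment, $u_n$ agrees on $Y'$ with a positive multiple of $d:=\beta\omega-h\eta'$. The vector $\hat x_{n_2}$ norms $\omega$ on $Y'$. By (20) and the monotonicity along segments,
$$\langle\hat x_n,d\rangle\ge\langle\hat x_{n_2},d\rangle\ge\beta-\beta^2>0,\qquad n_1<n\le n_2. \tag{21}$$
On the second segment, $\hat x_n=\hat x_{n_2}$ and $u_n$ is a positive multiple of $j(x_{n_2})$. Hence (B2) holds on both segments.

This defines the whole sequence, and (B1)–(B3) hold throughout. By Lemma 7, $\{\|x_n\|\}$ is decreasing.

*Step 4. Condition (B4).*

It remains to check the rotation and the two segments of each round. Note that $x_m\in Y'$ for all $m\ge n_1$.

We claim that $q(x_m)\ge0$ for all $m>n_1$. In Step 3, each $\xi_m$ is a positive multiple of some $L_{Y'}\omega'$ with
$$\|\omega'-\omega\|_{Y'}\le\max\{\beta^2,\theta\}\le c/2.$$
Therefore $\langle\hat x_m,\omega\rangle\ge1-c=\|\zeta\|$, which gives $q(x_m)\ge0$. The rotation of the next round takes place in $\{y\in Y':q(y)\ge0\}$, and all subsequent points lie in $\ker\eta'$. This proves the claim.

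For $n$ in the rotation and $m>n_1$, equation (16) now gives
$$\langle x_n-x_m,u_n\rangle=v\,p(x_n)\,q(x_m)\ge0.$$

For $n$ in the first segment, (21) and the decrease of the norms give
$$\langle x_n,d\rangle\ge\langle x_{n_2},d\rangle\ge(\beta-\beta^2)\|x_{n_2}\|.$$
If $n_2<m\le n_3$, then $x_m$ lies between $0$ and $x_{n_2}$, so $\langle x_m,d\rangle\le\langle x_{n_2},d\rangle$. If $m>n_3$, then (20) and (13) give
$$\langle x_m,d\rangle\le(\beta+\beta^2)\|x_{n_3}\|\le(\beta-\beta^2)\|x_{n_2}\|.$$
In both cases $\langle x_n-x_m,u_n\rangle\ge0$.

For $n$ in the second segment and $m>n_3$, we have $\langle x_n-x_m,j(x_n)\rangle\ge\|x_n\|-\|x_m\|\ge0$. Thus (B4) holds in every block, and the proof is complete. ∎

We can now answer the question raised in the Introduction.

**Theorem 11.** *Let $X$ be a reflexive, strictly convex, and smooth Banach space and let $\varphi$ be a gauge. The following are equivalent:*

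(a) *$X$ is uniformly convex and its norm is uniformly Gâteaux differentiable;*

(b) *every $\varphi$-firmly nonexpansive self-mapping of a closed convex subset of $X$ that has a fixed point is relatively $\varphi$-nonexpansive and asymptotically regular;*

(c) *for every maximal monotone $A$ with a zero, $\widehat F(R_1^{\varphi,A})=A^{-1}0$ and $\{R_t^{\varphi,A}:t>0\}$ has property $(\mathcal A)$.*

*In particular, if (b) or (c) holds for one gauge, then both hold for every gauge.*

*Proof.* By Lemma 3 and Theorems 4, 6, and 10, (a) implies (b) and (c). Conversely, each of (b) and (c) implies Theorem 4(c), so the norm is uniformly Gâteaux differentiable. Uniform convexity then follows from Theorem 10 or Theorem 6, respectively. ∎

**Example 12.** The dual of the space $X_0$ in Example 5 is isomorphic to $\ell^2$, uniformly smooth, and strictly convex. It is not uniformly convex, because $X_0$ is not uniformly smooth. By Theorem 10, for every gauge, $X_0^*$ carries a $\varphi$-resolvent with a fixed point which is not asymptotically regular. Together with Example 5, this shows that neither property in Theorem 11(b) implies the other.

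**Remark 13.** Theorem 4 concerns arbitrary approximate fixed point sequences. Along orbits, uniform convexity and smoothness already suffice, as the averaging argument of Kohsaka and Takahashi [17] shows.

Indeed, let $X$ be uniformly convex and smooth, let $T$ be $\varphi$-firmly nonexpansive with a fixed point, and let $x_n=T^nx_0$ with $x_{n_k}\rightharpoonup z$. By [1, Proposition 18],
$$D_\varphi(x_{n+1},Tz)-D_\varphi(x_{n+1},z)\le D_\varphi(Tz,x_n)-D_\varphi(Tz,x_{n+1}).$$
The left side is a continuous affine function of $x_{n+1}$. Sum over $N$ consecutive indices starting at $n_k$, let $k\to\infty$, and use asymptotic regularity. This gives $ND_\varphi(z,Tz)\le\sup_nD_\varphi(Tz,x_n)<\infty$ for every $N$, and hence $Tz=z$.

Thus our converses concern the three properties listed in the Introduction. They do not assert that every convergence theorem proved with these properties needs the same hypotheses.

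**Remark 14.** We do not know whether Theorem 10 remains true when the norm is merely smooth. Theorems 4, 6, and 11 do not depend on the answer.
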